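# Adam's Cramér Condition: A Sharp Tail Threshold for Gaussian Stability without Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Under bounded variance, Adam has polylogarithmic confidence when its second moment memory is $m\asymp\sqrt T$ and its learning rate is $\gamma\asymp1/m$. We determine when this tuning is as stable as SGD with Gaussian noise. Let $\gamma m$ be a small constant, and start at the only critical point of a bounded well of a smooth objective. Let the noise $\xi$ be i.i.d., centered and unbounded, with finite variance. Then Adam stays in the well for $\exp(\Theta(1/\gamma))$ steps **if and only if** $\mathbb E\exp(c\sqrt{\|\xi\|})<\infty$ for some $c>0$. One formula gives the order of the logarithmic exit time for every such noise law.

If the square root in the denominator is replaced by a power $q\in[1/2,1]$, the condition becomes $\mathbb E\exp(c\|\xi\|^{1-q})<\infty$. Without the root, finite variance is therefore enough.

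We also find leading constants on both sides of the threshold. Above it, the Gaussian constant holds in the weak signal limit with isotropic covariance. Below it, for tails $\exp(-u^a)$ in one dimension, Adam measures a well by $\int|f'|^a$ instead of by its depth.

## 1 Introduction

Adaptive normalization limits the effect of a large stochastic gradient. Jin et al. (2026) use this to separate Adam from SGD under bounded variance. Anonymous (2026) shows that memory of order $\sqrt T$ gives Adam a stationarity rate of $\mathrm{polylog}(1/\delta)/\sqrt T$. These results suggest that normalization can replace an assumption of light tails.

Large deviations test that suggestion sharply. With Gaussian noise and learning rate $\gamma$, SGD stays near a local minimum for $\exp(\Theta(1/\gamma))$ steps. The classical requirement behind such laws is Cramér's condition, $\mathbb E e^{c\|\xi\|}<\infty$. In contrast, self-normalized sums satisfy large deviation estimates without any moment condition (Shao, 1997). We ask:

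*Exactly which noise laws leave Adam as stable as SGD with Gaussian noise?*

The answer lies strictly between these two cases. Adam takes a square root inside Cramér's condition, and this root is the one in its update.

The obstacle is that a large denominator also weakens the drift back to the minimum. Repeated outliers can then push the iterate uphill in many small steps. We show that, up to constants in the exponent, no route out of the well is more likely.

**Contribution.** We study denominators $V_t^q+\epsilon$, with $1-\beta_2=1/m$ and $\gamma=\rho/m$ for a small fixed $\rho$. The first three results concern a bounded well and unbounded i.i.d. noise of finite variance.

1. For Adam, we determine the order of the logarithmic exit time in any dimension, with no regularity assumption on the tail (Theorem 1).
2. For $q\in[1/2,1]$, this order is $1/\gamma$ exactly when $\mathbb E\exp(c\|\xi\|^{1-q})<\infty$ for some $c>0$ (Theorem 2).
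3. We find the leading constant above the threshold for weak signals and isotropic covariance (Theorem 3). Below it, we find Adam's constant for stretched exponential tails in one dimension (Theorem 4).
4. For $q=1$, any smooth objective bounded below, and martingale noise of bounded variance, the objective stays bounded for $T=m^2$ steps with probability $1-e^{-c\sqrt T}$ (Theorem 5).

## 2 Preliminaries

The oracle returns $g_t=\nabla f(x_t)+\xi_t\in\mathbb R^d$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before query $t$. Products and powers of vectors act coordinatewise.

### 2.1 Adam with a general denominator power

Fix $\beta_1\in[0,1)$, $\epsilon>0$, $v>0$ and $q\in[1/2,1]$. Starting from $M_{-1}=0$ and $V_{-1}=v\mathbf 1$, set
$$M_t=\beta_1M_{t-1}+(1-\beta_1)g_t,\qquad V_t=\beta_2V_{t-1}+(1-\beta_2)g_t^2,$$
$$x_{t+1}=x_t-\gamma p_tM_t,\qquad p_t=\frac1{V_t^q+\epsilon}.$$
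The case $q=1/2$ is Adam (Kingma & Ba, 2015), in the form studied by Anonymous (2026). We call $q=1$ the *root-free* method. Throughout,
$$\beta_2=1-\frac1m,\qquad \gamma=\frac\rho m,\qquad T=m^2. \tag{1}$$
The integer $m$ tends to infinity and $\rho>0$ is fixed.

### 2.2 Technical assumptions

**Assumption 1 (Objective).** The function $f$ is bounded below by $f_\star$ and has an $L$-Lipschitz gradient.

**Assumption 2 (Conditional variance).** Almost surely, $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^2\le\sigma^2$.

A *tail profile* is a nondecreasing function $H\ge0$ with $\mathbb P_t(\|\xi_t\|\ge u)\le e^{-H(u)}$ for all $t,u$. The choice $H=0$ is always allowed. Define
$$r_m=\min\Big\{1,\ \inf_{1\le u\le m}\frac{1+H(u)}{u^{1-q}}\Big\}\in[m^{-1/2},1]. \tag{2}$$

The two-sided results use two further assumptions.

**Assumption 3 (Fixed noise law).** The $\xi_t$ are copies of a vector $\xi$ with unbounded support, each independent of the past. We then take $H(u)=-\log\mathbb P(\|\xi\|\ge u)$.

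**Assumption 4 (Well).** For some $\Delta>0$, the component $\Omega$ of $\{f<f(x_*)+\Delta\}$ containing $x_*$ is bounded. The only critical point in $\overline\Omega$ is $x_*$, and $x_0=x_*$.

Let $\tau=\inf\{t:x_t\notin\Omega\}$. The method has *stability speed* $S_m$ if there are $c,C>0$, independent of $m$, such that
$$cS_m\le-\log\mathbb P(\tau\le T)\le CS_m\ \text{ for large }m,\qquad \mathbb P(cS_m\le\log\tau\le CS_m)\to1.$$
The constant $c_0>0$ below depends only on $\epsilon$. It is fixed in Lemma A.4.

## 3 Main results

### 3.1 The cost of repeated outliers

Suppose outliers of size $u\le m$ arrive in one direction at intervals of order $u$. They can overcome the true gradient, and they hold the accumulator at order $u$. Each therefore moves the iterate by about $\gamma u^{1-q}$. Crossing a fixed distance has a logarithmic probability cost of about
$$\frac{H(u)}{\gamma u^{1-q}}.$$
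The quantity (2) selects the cheapest size $u$.

### 3.2 The stability speed and its threshold

**Theorem 1 (Every noise law).** *Under Assumptions 1–4 and (1), with $\rho L\le c_0$, Adam $(q=1/2)$ has stability speed*
$$\frac1\gamma\inf_{1\le u\le m}\frac{1-\log\mathbb P(\|\xi\|\ge u)}{\sqrt u}.$$

For general $q$, the relevant condition is
$$\mathbb E_t\exp\big(c\|\xi_t\|^{1-q}\big)\le C\quad\text{for all $t$, for some constants }c,C>0. \tag{$\mathrm C_q$}$$
It holds automatically when $q=1$.

**Theorem 2 (Sharp threshold).** *Suppose Assumptions 1–4 and (1) hold, with $\rho L\le c_0$ and $q\in[1/2,1]$. If $(\mathrm C_q)$ holds, the stability speed is $1/\gamma$. Otherwise, $\gamma\log\tau\to0$ in probability and $\gamma\log\mathbb P(\tau\le T)\to0$.*

### 3.3 Leading constants

**Theorem 3 (Above the threshold).** *Suppose Assumptions 1–4, (1) and $(\mathrm C_q)$ hold, and $\mathrm{Cov}(\xi)=\varsigma^2I$. Put $p_*=1/(\varsigma^{2q}+\epsilon)$, and run the method on the objective $sf$. For every $\eta>0$ there is $s_0>0$ such that, for each fixed $s\in(0,s_0]$,*
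$$\mathbb P\Big((1-\eta)\frac{2s\Delta}{\gamma p_*\varsigma^2}\le\log\tau\le(1+\eta)\frac{2s\Delta}{\gamma p_*\varsigma^2}\Big)\to1 .$$

This is the Freidlin–Wentzell exponent of SGD with Gaussian noise and step size $\gamma p_*$. For the root-free method it requires no moment above the second.

For $0<a<1/2$, define
$$\chi_a=\frac{a+\sqrt{a^2+4a}}2\in(0,1),\qquad A_a=\frac{1+a}{\sqrt{1-\chi_a^2}}\Big(\frac{2(1+a)(1-\chi_a)}{a\chi_a}\Big)^a .$$

**Theorem 4 (Below the threshold).** *Suppose Assumptions 1–4 and (1) hold, with $\rho L\le c_0$, $q=1/2$, $d=1$ and $\Omega=(x_-,x_+)$. Suppose that $-\log\mathbb P(\pm\xi\ge u)\sim u^a$ for both signs, where $0<a<1/2$. Then, in probability,*
$$\gamma m^{1/2-a}\log\tau\ \longrightarrow\ A_a\min\Big\{\int_{x_-}^{x_*}|f'|^a,\ \int_{x_*}^{x_+}|f'|^a\Big\}.$$

Stretching a well by a factor $w$ at fixed depth multiplies this limit by $w^{1-a}$. A shallow, wide well can thus hold Adam much longer than a deep, narrow one.

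### 3.4 Comparison of confidence dependence

Theorems 1 and 2 give the following orders for $-\log\mathbb P(\tau\le T)$.

| Noise tail | Adam | Root-free method |
|---|---|---|
| Polynomial, finite variance | $T^{1/4}\log T$ | $T^{1/2}$ |
| Lognormal | $T^{1/4}\log^2T$ | $T^{1/2}$ |
| $\exp(-u^a)$, $0<a<1/2$ | $T^{1/4+a/2}$ | $T^{1/2}$ |
| $\exp(-u^a)$, $a\ge1/2$ | $T^{1/2}$ | $T^{1/2}$ |

Over $T$ steps, the positive result needs neither a well nor independence.

**Theorem 5 (Height and energy).** *Suppose Assumptions 1–2, (1) and $(\mathrm C_q)$ hold. Let $\Delta_0>0$ satisfy $f(x_0)-f_\star\le\Delta_0$. There are $\rho_0,c,C>0$, independent of $m$, such that the following holds for $\rho\le\rho_0$ and large $m$. With probability at least $1-e^{-c\sqrt T}$,*
$$\max_{t\le T}f(x_t)-f_\star\le2\Delta_0,\qquad \gamma\sum_{t<T}\sum_{i=1}^dp_{t-1,i}\,(\partial_if(x_t))^2\le C .$$

For Adam under bounded variance, with tuning independent of $\delta$, Anonymous (2026, Proposition B.1) bounds the height and a corresponding energy by $O(\log(1/\delta))$. For the root-free method, Theorem 5 removes this factor for all $\delta\ge e^{-c\sqrt T}$. Theorem 2, applied to a quadratic, shows that bounded variance alone cannot give Adam the same guarantee.

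## 4 Proof sketch

**Step 1 (Assign momentum to samples).** We credit each sample with all the displacement it will eventually cause. The resulting trajectory stays within $O(\gamma\sqrt m)$ of the iterates.

**Step 2 (Truncate at the accumulator).** On a window of $m$ steps, a telescoping sum pays for the part of each sample above a multiple of $1+V$. This level is the second moment, not its square root. What remains of the normalized sample has order
$$\frac{\min\{|g|,1+V\}}{(1+V)^q}\le|g|^{1-q}.$$
This is the source of $(\mathrm C_q)$. Lemma A.2 gives a version for every tail profile.

**Step 3 (Sum over windows).** The error in each coordinate is weighted by that coordinate's step size, so descent absorbs its main part. A supermartingale limits the number of windows with large accumulators.

**Step 4 (Construct exits).** Periodic outliers give the matching orders. A change of measure gives the constant in Theorem 3. Optimizing the size and spacing of the outliers gives the constant in Theorem 4.

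## 5 Related work

The closest work is Anonymous (2026). We use its tuning and adapt its idea of a reserve that is spent when the denominator grows. Its reserve is logarithmic, while ours is the power $(1+V)^{-q}$. Jin et al. (2026) identify normalization as the source of Adam's confidence advantage. Kim (2026) proves lower bounds caused by second moment memory.

Zhou et al. (2020) obtain polynomial exit times for a Lévy-driven model of Adam, assuming a bounded accumulator. Wang et al. (2022) obtain polynomial exit times for heavy-tailed SGD with steps clipped at a fixed size. The preprint arXiv:2612.09576 proves residence bounds and eventual escape for AdamW. Malladi et al. (2022) justify diffusion approximations of Adam on finite time intervals.

For light tails, we use the change of measure and repeated trials of Freidlin & Wentzell (2012). Azizian et al. (2024) develop that theory for SGD. Imkeller et al. (2009) find a transition at exponential tails for Lévy-driven diffusions without normalization. Theorem 2 shows how normalization moves such a transition.

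Root-free updates are not new (Mukkamala & Hein, 2017; Lin et al., 2024). Those works motivate them by regret and curvature.

## 6 Conclusion

At the tuning (1), with small $\rho$ and unbounded i.i.d. noise of finite variance, a denominator of power $q\in[1/2,1]$ gives Gaussian stability exactly under $(\mathrm C_q)$. Adam weakens Cramér's condition, and the root-free method removes it.

Our implicit constants depend on the dimension and the offset. We do not claim that the root-free method reduces the average squared gradient faster. We also do not determine the leading constant above the threshold at a fixed signal strength.

## A Proofs of lemmas and theorems

### A.1 Local control of the trajectory

Let $\tau$ be an exit time before which $\|\nabla f(x_t)\|\le G_0$, and put $G=\max\{1,G_0\}$. From time $\tau$ on, continue the recursion with $g_t=\xi_t$. Thus
$$g_t=\mu_t+\xi_t,\qquad\mu_t=\nabla f(x_t)1_{\{t<\tau\}}.$$
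Lemmas A.1–A.3 use only that $\mu_t$ is predictable and $\|\mu_t\|\le G$.

In Lemmas A.1–A.5, constants $c,C$ depend only on $d,q,\beta_1,\epsilon,v,\sigma,G$. Subscripts show further dependence. Later constants may also depend on $f$, $\rho$ and the noise law. We always take $m$ large and write $r=r_m$.

*Window $k$* consists of the times $km\le t<(k+1)m$. Define, coordinatewise,
$$W_t=1+V_t,\qquad \pi_k=p_{km-1},\qquad a_t=W_{t-1}^{-q}\min\{|g_t|,\sqrt{mW_{t-1}}\},$$
$$\bar p_t=(1-\beta_1)\sum_{j\ge0}\beta_1^jp_{t+j},\qquad y_t=x_0-\gamma\sum_{n<t}\bar p_ng_n .$$
Note that $p_t\asymp W_t^{-q}$. The variables $\bar p_t$ and $y_t$ depend on the future. We use them only in pathwise inequalities.

**Lemma A.1 (Filters and reserve).** *In each coordinate, for $t$ in window $k$:*

*(a) $\pi_{k+1}/4\le p_{t-1}\le4\pi_k$, $\ p_t|g_t|\le Ca_t$, and $p_t|M_t|\le C\sqrt m$.*

*(b) $(1-\beta_1)p_t\le\bar p_t\le(1+C/m)p_t$ and $|x_t-y_t|\le C\gamma\sqrt m$.*

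*(c) Summing over the window, $\sum_t|\bar p_t-p_{t-1}|\le C\pi_k$ and $\sum_tW_{t-1}^{q-1}a_t^2\le Cm\pi_k$.*

*Proof.* We have $p_{t+1}\le p_t/\beta_2$ and $\beta_2^{-m}\le4$. This gives the first claims of (a) and (b). The inequalities $W_t\ge W_{t-1}/2$, $g_t^2\le mW_t$ and $q\ge1/2$ give $p_t|g_t|\le Ca_t\le C\sqrt m$. Iterating
$$p_t|M_t|\le(\beta_1/\beta_2)p_{t-1}|M_{t-1}|+C\sqrt m$$
completes (a). The identity $x_t-y_t=\gamma M_{t-1}\sum_{j\ge0}\beta_1^{j+1}p_{t+j}$ completes (b).

Over the $m+j$ steps following time $km-1$, the upward variation of $p$ is at most $(\beta_2^{-m-j}-1)\pi_k$. Its total variation is therefore at most $8\beta_2^{-j}\pi_k$. Hence $\sum_t|p_{t+j}-p_{t-1}|\le8(j+1)\beta_2^{-j}\pi_k$. Averaging over $j$ gives the first bound in (c).

Put $\omega_t=\min\{1,g_t^2/(mW_{t-1})\}$, so that $W_t\ge\beta_2W_{t-1}(1+\omega_t)$. Since $(1+\omega)^{-q}\le1-\omega/4$ on $[0,1]$,
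$$\tfrac14W_{t-1}^{-q}\omega_t\le W_{t-1}^{-q}-W_t^{-q}+W_t^{-q}/m .$$
Sum over the window and use $W_{t-1}^{q-1}a_t^2=mW_{t-1}^{-q}\omega_t$. ∎

### A.2 Concentration on one window

The definition of a tail profile gives $\mathbb P_t(H(\|\xi_t\|)\ge z)\le e^{-z}$. Hence $\mathbb E_te^{H(\|\xi_t\|)/2}\le2$. For $K\ge0$, let $\nu_K$ be the least deterministic bound, uniform in $t$, on
$$\mathbb E_t\big[(1+\|\xi_t\|^2+e^{H(\|\xi_t\|)/2})1_{\{\|\xi_t\|\ge K\}}\big].$$
Then $\nu_K\le3+\sigma^2$. Under Assumption 3, $\nu_K\to0$ as $K\to\infty$.

**Lemma A.2 (Truncation at the accumulator).** *Fix a coordinate, a window $k$, and $\kappa\in(0,1]$. Let $X_t$ be adapted, with $|X_t|\le a_t1_{\{\|\xi_t\|\ge K\}}$. Let $\theta\in(0,c_\kappa r]$ be known at the start of the window. For $z>0$, with conditional probability at least $1-e^{-z}$, all partial sums from the start of the window satisfy*
$$\sum_t(X_t-\mathbb E_tX_t)\le(C\kappa^2+C_\kappa\nu_K)\frac{\theta m\pi_k}r+\frac z\theta .$$

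*Proof.* Write $w=W_{t-1}$, $\Lambda_t=rw^{1-q}/\kappa^2$ and $Y_t=\min\{\theta X_t,\Lambda_t\}$. By Lemma A.1(c),
$$\sum_t(\theta X_t-Y_t)\le\sum_t\frac{\theta^2a_t^2}{\Lambda_t}\le\frac{C\kappa^2\theta^2m\pi_k}r. \tag{A.1}$$
Put $u=\max\{1,\|\xi_t\|\}$ and $h=H(\|\xi_t\|)$. Then $|g_t|\le2Gu$. We claim that
$$w^qa_t^2e^{Y_t^+}\le C_\kappa(u^2+u^{3/2}e^{h/8})\le C_\kappa(u^2+e^{h/2}). \tag{A.2}$$
The second inequality is Young's. If $q=1$, the first follows from $Y_t\le\kappa^{-2}$.

Suppose $q<1$. We have
$$Y_t^+\le\min\{2G\theta uw^{-q},\ \theta\sqrt m\,w^{1/2-q},\ rw^{1-q}/\kappa^2\}.$$
Taking weighted geometric means with the third entry eliminates $w$:
$$Y_t^+\le\min\big\{(2G\theta u)^{1-q}(r/\kappa^2)^q,\ (\theta^2m)^{1-q}(r/\kappa^2)^{2q-1}\big\}.$$
For small enough $c_\kappa$, definition (2) now gives
$$Y_t^+\le\tfrac18r\min\{u,m\}^{1-q}\le\tfrac18(1+h). \tag{A.3}$$
If $u>m$, then $w^qa_t^2\le|g_t|\sqrt m\le Cu^{3/2}$, and (A.2) follows.

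If $u\le m$, put $w_1=(\kappa^2/8)^{1/(1-q)}u$. For $w\ge w_1$, (A.3) gives $w^{-q}e^{Y_t^+}\le2w_1^{-q}e^{h/8}$. For $1\le w<w_1$, use the convexity of $-q\log w+rw^{1-q}/\kappa^2$ in $\log w$ to bound it by its endpoint values. In both cases,
$$w^{-q}e^{Y_t^+}\le e^{1/\kappa^2}+C_\kappa u^{-q}e^{h/8}.$$
Since $w^qa_t^2\le4G^2u^2w^{-q}$ and $q\ge1/2$, this proves (A.2).

Finally, use $e^Y\le1+Y+Y^2e^{Y^+}/2$, together with $Y_t\le\theta X_t$ and $|Y_t|\le\theta|X_t|$. We obtain
$$\mathbb E_te^{Y_t}\le\exp(\theta\mathbb E_tX_t+C_\kappa\nu_K\theta^2\pi_k).$$
The maximal inequality for nonnegative supermartingales and (A.1) finish the proof. ∎

We use two choices of parameters.

- The *basic choice* is $\kappa=1$ and $K=0$.
- Under Assumption 3, the *refined choice* takes any $\kappa\in(0,1]$ and then $K$ so large that $(1+C_\kappa)\nu_K\le\kappa^2$.

Put $\zeta_t=g_t1_{\{\|\xi_t\|<K\}}-\mathbb E_t[g_t1_{\{\|\xi_t\|<K\}}]$. This is zero for the basic choice.

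**Lemma A.3 (Window error).** *For either choice, there are variables $Z_k\ge1$, known at the end of window $k$, with $\mathbb E_{km}e^{Z_k/2}\le C$. In each coordinate, all partial sums from the start of the window satisfy*
$$\Big|\sum_t\big[\bar p_tg_t-p_{t-1}(\mu_t+\zeta_t)\big]\Big|\le C\kappa\sqrt{\frac{m\pi_kZ_k}r}+C_\kappa\frac{Z_k}r,\qquad \Big|\sum_tp_{t-1}\zeta_t\Big|\le C_\kappa\sqrt{mZ_k}.$$

*Proof.* Let $B=\kappa\sqrt m$, which exceeds $K$ and $G$ for large $m$. Set
$$X_t=p_{t-1}g_t1_{\{K\le\|\xi_t\|<B\}},\qquad X_t'=a_t1_{\{\|\xi_t\|\ge B\}}.$$
The summand in the first bound equals
$$(\bar p_t-p_{t-1})g_t1_{\{\|\xi_t\|<B\}}+(X_t-\mathbb E_tX_t)+\bar p_tg_t1_{\{\|\xi_t\|\ge B\}}-p_{t-1}\mathbb E_t[g_t1_{\{\|\xi_t\|\ge B\}}].$$
By Lemma A.1, the first terms have absolute sum at most $C\kappa\sqrt m\,\pi_k$. The third term is at most $CX_t'$ in absolute value. The fourth term and $\mathbb E_tX_t'$ are each at most $C\pi_k\nu_B/B$ in absolute value, so they also sum to at most $C\kappa\sqrt m\,\pi_k$.

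Apply Lemma A.2 to $\pm X_t/C$ and $X_t'$, with $\theta=\min\{c_\kappa r,\sqrt{rz/(\kappa^2m\pi_k)}\}$. Each centered sum is at most $C\kappa\sqrt{m\pi_kz/r}+C_\kappa z/r$, except with probability $e^{-z}$. Azuma's inequality bounds each of $\pm\sum p_{t-1}\zeta_t$ by $C_\kappa\sqrt{mz}$, with the same exception.

Let $Z_k$ be the least $z\ge1$ for which these $5d$ bounds hold. Then $\mathbb P_{km}(Z_k>z)\le5de^{-z}$. Since $\pi_k\le C\sqrt{\pi_k}$, the lemma follows. ∎

### A.3 Stopped descent

Put $b_l=\mu_{lm}$, and write $b(t)=b_l$ for $t$ in window $l$. For $jm\le km<n\le\min\{(k+1)m,\tau\}$, define
$$E_l=m\langle b_l,\pi_lb_l\rangle,\qquad D=\sum_{t=jm}^{n-1}\langle b(t),p_{t-1}b(t)\rangle,\qquad N=\sum_{t=jm}^{n-1}\langle b(t),p_{t-1}\zeta_t\rangle .$$
Sums over $l$ run from $j$ to $k$.

**Lemma A.4 (Descent).** *There are $c_0\le1$ and $C_1$, depending only on $\epsilon$ and satisfying $4C_1c_0\le1$, with the following property. If $\rho L\le c_0$, $0<\eta\le c_0$ and $Z_j,\dots,Z_k\le rm$, then*
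$$f(x_n)-f(x_{jm})\le-\gamma\Big[(1-C_1(\eta+\rho L))D+N+\eta\sum_lE_l\Big]+C_1\rho\|b_j\|^2+C\gamma\sqrt m+\frac{\gamma\alpha}r\sum_lZ_l,$$
*where $\alpha=C\kappa^2/\eta+C_\kappa(\rho L+G_0)$.*

*Proof.* In this proof, $C'$ depends only on $\epsilon$. Let $Q_l$ be the largest distance from $x_{lm}$ of any $x_t$ or $y_t$ with $lm\le t\le\min\{(l+1)m,n\}$. Since $Z_l/r\le\sqrt{mZ_l/r}$, Lemmas A.1 and A.3 give
$$Q_l\le4\gamma m\|\pi_lb_l\|+(\rho L/\epsilon)Q_l+C_\kappa\gamma\sqrt{mZ_l/r}.$$
For $\rho L\le\epsilon/2$, it follows that
$$Q_l^2\le\gamma^2m(C'E_l+C_\kappa Z_l/r). \tag{A.4}$$

Let $D_l,N_l$ be the contributions of window $l$ to $D,N$, and let $\delta y$ be the increment of $y$ in that window. By smoothness, $f(y)$ increases by at most $\langle b_l,\delta y\rangle+2LQ_l^2$. Expand $\delta y$ by Lemma A.3. Replacing $\mu_t$ by $b_l$ costs at most $4\gamma m\|\pi_lb_l\|LQ_l$. By Young's inequality, the window error costs at most
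$$\gamma\big[\eta E_l+(C\kappa^2/\eta+C_\kappa G_0)Z_l/r\big].$$
With (A.4), the increase of $f(y)$ is therefore at most
$$-\gamma(D_l+N_l)+\gamma(\eta+C'\rho L)E_l+\gamma\alpha Z_l/r. \tag{A.5}$$

For $l<k$, Lemma A.1(a) gives $E_{l+1}\le8D_l+2mL^2Q_l^2/\epsilon$. Insert (A.4) and sum. For small $c_0$,
$$\sum_lE_l\le2E_j+16D+C_\kappa(\rho L)^2\sum_lZ_l/r .$$
Now sum (A.5), add and subtract $\gamma\eta\sum_lE_l$, and apply this bound to the positive multiple of $\sum_lE_l$. To finish, use $\gamma E_j\le\rho\|b_j\|^2/\epsilon$ and $|f(x_t)-f(y_t)|\le C\gamma\sqrt m$ for $t\le\tau$. ∎

Put $U_k=\sum_iV_{km-1,i}$ and $C_2=G^2+\sigma^2+dv$. Call window $k$ *cool* if $U_k\le12C_2$, and *hot* otherwise. Window $0$ is cool.

**Lemma A.5 (Counting windows).** *Fix $j$ and $z\ge1$. Except with probability $Ce^{-z}$, the following holds for all $k\ge j$, with counts taken among windows $j,\dots,k$:*
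$$\#\mathrm{hot}\le\#\mathrm{cool}+2z,\qquad\sum_lZ_l\le C(\#\mathrm{cool}+z). \tag{A.6}$$
*If window $j$ is cool, the same probability bound holds conditionally on the past.*

*Proof.* We have $\mathbb E_{km}U_{k+1}\le U_k/e+C_2$. Put $\Phi_k=C_2+U_k$. Then $\mathbb E_{km}\Phi_{k+1}\le2\Phi_k$ always, and $\mathbb E_{km}\Phi_{k+1}\le\Phi_k/2$ when window $k$ is hot. So $2^{\#\mathrm{hot}-\#\mathrm{cool}}\Phi_{k+1}$ is a supermartingale. Since $\mathbb E\Phi_j\le C$, the maximal inequality gives the first bound.

The process $\exp\sum_l(Z_l/2-C)$ is also a supermartingale. It gives $\sum_lZ_l\le C(k-j+1)+2z$, and hence the second bound. ∎

### A.4 Residence and repeated trials

This subsection uses Assumption 4 and $\rho L\le c_0$.

**Lemma A.6 (What an exit requires).** *Fix $\eta\in(0,c_0]$, and let $1\le z\le rm/2$ and $n_0\ge1$. Outside an event of probability $Cn_0e^{-z}$, the event $\tau\le n_0$ implies the following. For some $j$ with $jm<\tau$ and $f(x_{jm})\le f(x_*)+\eta\Delta$, and with $n=\tau$,*
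$$(1-\eta)\Delta\le-\gamma\big[(1-C_1(\eta+\rho L))D+N\big]+C_1\rho\|b_j\|^2+C\gamma\alpha z/r+o(1). \tag{A.7}$$
*Here $C$ does not depend on $\eta$ or $\kappa$.*

*Proof.* By a union bound, we may assume that (A.6) holds for every $j\le n_0$, and that $Z_l\le rm$ for every $l\le n_0$. Take the last $j$ with the stated properties.

Each later window that starts before $\tau$ has $\|b_l\|\ge c_\eta$. Hence $\#\mathrm{cool}\le1+C_\eta m^{-1}\sum_lE_l$, and
$$\sum_lZ_l\le C_\eta m^{-1}\sum_lE_l+Cz .$$
Because $mr\to\infty$, the term $-\gamma\eta\sum_lE_l$ in Lemma A.4 absorbs the first part. Steps have length $o(1)$, so $f(x_\tau)\ge f(x_*)+\Delta-o(1)$. ∎

**Lemma A.7 (Repeated trials).** *Fix $\eta'>0$ and let $z\ge0$. Consider the cool windows that start before $\tau$ and within distance $\eta'$ of $x_*$. Suppose that from each of them, exit occurs within $m^2$ steps with conditional probability at least $e^{-z}$. Then*
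$$\mathbb P(\tau\le T)\ge e^{-z},\qquad\mathbb P(\tau\le m^3e^z)\to1 .$$

*Proof.* The first claim is the hypothesis for window $0$.

Start from any cool window before $\tau$, and let $k_1$ be a large constant. By Lemma A.5, with conditional probability at least $1/2$, a third of the next $k_1$ windows are cool and their $Z_l$ sum to at most $Ck_1$. Suppose there is no exit in these windows. Lemma A.4, with the basic choice and $\eta=c_0$, bounds $\gamma\sum_lE_l$ by a constant independent of $k_1$, for large $m$. Each cool window starting farther than $\eta'$ from $x_*$ adds at least $c_{\eta'}\rho$ to this sum. So for large $k_1$, some cool window starts within $\eta'$ of $x_*$.

Thus every cool window before $\tau$ begins a trial that lasts at most $2m$ windows and succeeds with conditional probability at least $e^{-z}/2$. With probability tending to one, a third of the first $m^2e^z$ windows are cool. This leaves room for $me^z/7$ successive trials. The probability that they all fail tends to zero. ∎

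**Lemma A.8 (Periodic outliers).** *Under Assumption 3 there is a constant $u_0$ with the following property. Suppose that $\mathbb P(\pm\xi_i\in[u,2u])\ge e^{-J}$ for some coordinate, some sign, and some $u\ge u_0$. Suppose also that either $u$ is fixed or $q=1/2$. Then the hypothesis of Lemma A.7 holds with*
$$z=\frac{C(1+J)}{\gamma\min\{u,m\}^{1-q}},$$
*where $C$ does not depend on $u$ or $J$.*

*Proof.* Assume the sign is positive, and work in coordinate $i$. Use cycles of $n=\lfloor c_1\min\{u,m\}\rfloor$ steps. Here $c_1$ is small, and $u_0\ge2G$ is large enough that $n\ge2$.

In each cycle, require the first noise value to lie in $[u,2u]$. Require the squares of the other noise values to sum to at most $2n\sigma^2$. A cycle meets both requirements with conditional probability at least $e^{-J}/2$.

Each cycle then has $\sum g_t^2\le Cu^2$. Since we start from a cool window, $V_t\le Cu^2/n$ throughout. If a cycle starts at time $t$, Lemma A.1 gives
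$$\sum_{\text{cycle}}\bar p\,g\ \ge\ p_t\big[(1-\beta_1)u/2-8n(G+2\sigma)\big]\ \ge\ cu(n/u^2)^q\ \ge\ c\min\{u,m\}^{1-q}.$$
The last step uses either $u\le m$ or $q=1/2$.

After $C/(\gamma\min\{u,m\}^{1-q})$ cycles, $y$ has moved farther than $1+\operatorname{diam}\Omega$, so exit has occurred. This takes $O(m)$ steps for fixed $u$, and $O(m^{3/2})$ steps for $q=1/2$. ∎

### A.5 Proofs of Theorems 1, 2 and 5

*Lower bound on the speed.* Use the basic choice in Lemma A.6, so that $N=0$. The point $x_*$ is the unique minimizer on $\overline\Omega$. For small $\eta$ we therefore have $\eta\Delta+C_1\rho\|b_j\|^2\le\Delta/2$. Then (A.7) is impossible for $z=cr/\gamma$ with $c$ small. Hence, for every $q\in[1/2,1]$,
$$\mathbb P(\tau\le n_0)\le Cn_0e^{-cr/\gamma}. \tag{A.8}$$
Since $\log m=o(r/\gamma)$, this gives both lower bounds in the definition of stability speed, with $S_m=r/\gamma$.

*Proof of Theorem 1.* The noise is unbounded, so $H(1)<\infty$ and the stated speed is comparable to $r/\gamma$. Also, Lemma A.8 applies to some fixed interval and gives $z\le C/\gamma$. It remains to obtain $z\le C(1+H(u))/(\gamma\sqrt u)$ for $\sqrt d\,u_0\le u\le m$.

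For some coordinate and sign, $\mathbb P(\pm\xi_i\ge u/\sqrt d)\ge e^{-H(u)}/(2d)$. So for some $j\ge0$, the point $u'=2^ju/\sqrt d$ satisfies
$$\mathbb P(\pm\xi_i\in[u',2u'])\ge2^{-j-1}e^{-H(u)}/(2d).$$
Chebyshev's inequality bounds the left side by $d\sigma^24^{-j}$. Hence $j\le C(1+H(u))$. Apply Lemma A.8 at $u'$ with $J=C(1+H(u))$, and then Lemma A.7. ∎

*Proof of Theorem 2.* Under $(\mathrm C_q)$, Markov's inequality gives $H(u)\ge(cu^{1-q}-\log C)^+$. Thus $r\ge r_0$ for a constant $r_0>0$. Combine (A.8) with Lemmas A.7 and A.8 for a fixed interval.

If $(\mathrm C_q)$ fails, then $q<1$. There must be a sequence $u_j\to\infty$, a coordinate and a sign with
$$-\log\mathbb P(\pm\xi_i\in[u_j,2u_j])=o(u_j^{1-q}),$$
since otherwise summing over dyadic intervals would give $(\mathrm C_q)$. Apply Lemmas A.7 and A.8 with $u_j$ fixed. Let $m\to\infty$ and then $j\to\infty$. ∎

*Proof of Theorem 5.* Use the tail profile $H(u)=(cu^{1-q}-\log C)^+$, so that $r\ge r_0$. Let $\tau$ be the first time that $f(x_t)-f_\star>2\Delta_0$. Since $\|\nabla f\|^2\le2L(f-f_\star)$, we may take $G_0=2\sqrt{L\Delta_0}$.

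Use the basic choice. By Lemma A.3, with probability at least $1-e^{-cm}$ we have $\sum_{l<m}Z_l\le Cm$ and $\max_{l<m}Z_l\le r_0m$. For $n\le\min\{\tau,T\}$, Lemma A.4 with $j=0$ and $\eta=c_0$ gives
$$f(x_n)-f(x_0)+\gamma D/2+c_0\gamma\sum_lE_l\le C\rho .$$
Here $C$ does not depend on $\rho\le c_0/L$. Choose $\rho_0\le c_0/L$ with $C\rho_0\le\Delta_0$. Then $\tau>T$.

The energy in the theorem is at most $2\gamma D+2\gamma mL^2\epsilon^{-1}\sum_lQ_l^2$. This is bounded by the last display and (A.4). ∎

### A.6 Proof of Theorem 3

The objective $sf$ has depth $s\Delta$, smoothness $sL$ and gradient bound $G_0=O(s)$. We take $G=1$, and we have $r\ge r_0$. Put $S=2s\Delta/(\gamma p_*\varsigma^2)$. We first fix a small $\eta$, then take $s$ small, and then let $m\to\infty$. It suffices to prove the theorem with $C\eta$ in place of $\eta$.

**Lower bound on $\tau$.** Use the refined choice with $\kappa=\eta$. For small $s$, we have $\alpha\le C\eta$ and $S\le rm/2$. Let $z\in[S/2,S]$ and $n_0=e^{(1-\eta)z}$. We add two events to the one in Lemma A.6.

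First, choose $K'$ such that $\mathbb E_t\min\{g_{t,i}^2,K'\}\ge(1-\eta/4)\varsigma^2$ for all small $s$. The weights in the exponential average $V_t$ have squares summing to at most $1/m$. Apply Azuma's inequality to the truncated squares. For $t\ge C_\eta m$, it gives
$$\mathbb P\big(p_{t-1,i}>(1+\eta)p_*\big)\le e^{-c_\eta m}.$$
Since $S=O(sm)$, with probability tending to one none of these events occurs before $n_0$. In that case, for sums ending by time $n_0$,
$$\sum_t\|p_{t-1}b(t)\|^2\le(1+\eta)p_*D+C_\eta s^2m .$$

Second, the martingale $N$ has increments of size $O_\eta(s)$, and the conditional covariance of $\zeta_t$ is at most $(\varsigma^2+O(s^2))I$. Fix $\lambda>0$. For small $s$, the exponential maximal inequality gives
$$-N\le\frac z\lambda+\frac{\lambda(1+\eta)\varsigma^2}2\sum_t\|p_{t-1}b(t)\|^2$$
for all end times and all $j\le n_0$, except with probability $Cn_0e^{-z}$.

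Take $\lambda=2(1-2C_1\eta)/((1+\eta)^2p_*\varsigma^2)$, and take $s$ so small that $\rho sL\le\eta$. The total coefficient of $D$ in (A.7) is then nonpositive. So exit by time $n_0$ requires
$$(1-\eta)s\Delta\le(1+C\eta)\frac{\gamma p_*\varsigma^2z}2+C_\eta s^2+o(1).$$
This fails for $z=(1-C'\eta)S$ with $C'$ large and $s$ small. Hence $\log\tau\ge(1-C\eta)S$ with probability tending to one.

**Upper bound on $\tau$.** A gradient trajectory of $f$ through a point of $\partial\Omega$ enters $\Omega$ and converges to $x_*$. Join $x_*$ to this trajectory by a short segment of unit speed. Then follow the trajectory backwards to a point just outside $\overline\Omega$.

This gives a path $\varphi$ on a finite time interval. Write $\dot\varphi=-\nabla f(\varphi)-\psi$. On the reversed trajectory, $\psi=-2\nabla f$. We can therefore arrange $\int\|\psi\|^2\le4(1+\eta)\Delta$.

Choose $K''$ such that $\Sigma=\mathbb E[\xi\xi^\top1_{\{\|\xi\|<K''\}}]\succeq\varsigma^2I/(1+\eta)$. Let $\xi^\flat$ be the centered version of $\xi1_{\{\|\xi\|<K''\}}$.

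Start at a cool window within $\eta'$ of $x_*$, and count time from there. Put $\psi_t=\psi(\gamma p_*st)$. Define a law $\mathbb Q$ by giving the noise at step $t$ the density
$$1+s\langle\Sigma^{-1}\psi_t,\xi^\flat\rangle$$
relative to its original law. The noise then has mean $s\psi_t$. The relative entropy of this step is at most $(1+\eta)s^2\|\psi_t\|^2/(2\varsigma^2)+O_\eta(s^3)$. The path takes $O_\eta(m/s)$ steps, so the total relative entropy is at most $(1+C\eta)S$.

Under $\mathbb Q$, the variables $g_{t,i}^2$ are uniformly integrable, with conditional means $\varsigma^2+O_\eta(s)$. By truncation and Doob's inequality, their centered partial sums are uniformly $o(m)$ in probability. Summation by parts in the formula for $V_t$ gives
$$|p_{t-1,i}-p_*|\le C_\eta(s+e^{-t/m})+o(1).$$

Apply Lemma A.3 under $\mathbb Q$, with the basic choice, $H=0$ and conditional mean $\mu_t+s\psi_t$. With probability tending to one, up to exit,
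$$x_n=x_0-\gamma p_*s\sum_{t<n}(\nabla f(x_t)+\psi_t)+O_\eta(s)+o(1).$$
By Gronwall's inequality, the iterates follow $\varphi$ to within $C_\eta(s+\eta')+o(1)$ until exit. For small $s$ and $\eta'$, it follows that $\mathbb Q(\text{exit})\to1$, uniformly over the starting state. The entropy inequality
$$-\log\mathbb P(\text{exit})\le\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\mathbb Q(\text{exit})}$$
and Lemma A.7 complete the proof. ∎

### A.7 Proof of Theorem 4

Put $S=m^{a-1/2}/\gamma$, and let $F$ be the minimum of the two integrals in the theorem. For $b,w>0$ and $0<\chi<1$, define
$$\Gamma_b(w,\chi)=\sqrt{1-\chi^2}\,\Big(1-\frac{2b(1-\chi)}{\chi w}\Big).$$
For fixed $\chi$, the ratio $\Gamma_b/w^a$ is largest at $w=2b(1+a)(1-\chi)/(a\chi)$. It remains to minimize $((1-\chi)/\chi)^a(1-\chi^2)^{-1/2}$. This function diverges at both endpoints because $a<1/2$. Its only critical point solves $\chi^2=a(1+\chi)$. Hence
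$$\max_{w,\chi}\frac{\Gamma_b(w,\chi)}{w^a}=\frac1{A_ab^a}, \tag{A.9}$$
and the maximum is attained at $\chi=\chi_a$.

**Lower bound on $\tau$.** Fix a small $\eta>0$. Put $z=(1-4\eta)A_aFS$ and $n_0=e^{(1-2\eta)z}$. For a small $\delta>0$, call time $t$ *giant* if $|\xi_t|\ge\delta m$.

If giant times are omitted from $\sum\bar p_tg_t$, then Lemma A.3 holds for the basic choice with $r$ replaced by
$$r'=r_{\delta m}\sim(\delta m)^{a-1/2}.$$
Indeed, $X_t$ and $X_t'$ then vanish at giant times, so (A.3) is needed only for $u\le\delta m$. Use the corresponding variables $Z_l$. With probability tending to one, (A.6) holds for all $j\le n_0$.

The tail assumption gives $\mathbb E\exp((1-\eta)|\xi|^a1_{\{|\xi|\ge\delta m\}})\le1+e^{-cm^a}$. So with probability tending to one, every stretch of at most $m^3$ steps starting before $n_0$ satisfies
$$\sum_{\text{giant}}|\xi_t|^a\le z. \tag{A.10}$$
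We work on these events.

Consider a stretch $t_0\le t<t_1\le\min\{\tau,n_0\}$ on which $f'(x_t)\ge b$, for a fixed $b>0$. Put $P=\sum p_{t-1}$ over the stretch. By Lemma A.1(a), the windows meeting the stretch satisfy
$$m\sum_l\pi_l\le4P+Cm,\qquad\#\mathrm{cool}\le C(1+P/m). \tag{A.11}$$
By Young's inequality and (A.6), for any $\eta_1>0$ their window errors sum to at most
$$\eta_1(P+m)+C_{\eta_1}(P/m+z)/r' .$$
Here $mr'\to\infty$ and $\gamma z/r'\le C\delta^{1/2-a}$. Given $\eta_2>0$, choose $\eta_1$ small and then $\delta$ small. We obtain
$$x_{t_1}-x_{t_0}\le\eta_2-(1-\eta)\gamma bP+(1+o(1))\gamma\sum_{\text{giant}}p_t|g_t|. \tag{A.12}$$

We now charge each giant sample for the drift that its denominator requires. Put $\tilde p_t=\min\{p_t,\eta_1\}$. Since $p_t\le\beta_2^{-1/2}p_{t-1}$, the upward variation of $\tilde p$ is at most $(1+o(1))P/(2m)$. Therefore
$$\sum_{\text{giant}}(\tilde p_{t-1}-\tilde p_t)^+\le\eta_1+(1+o(1))\frac P{2m}.$$
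Put $b'=(1-3\eta)b$. We may assume that $\eta_1$ was chosen with $2\rho b\eta_1\le\eta_2$. Then (A.12) becomes
$$x_{t_1}-x_{t_0}+\eta\gamma bP\le2\eta_2+\gamma\sum_{\text{giant}}\Big[(1+o(1))p_t|g_t|-2b'm(\tilde p_{t-1}-\tilde p_t)^+\Big].$$

At a giant time, $p_t\le2/(\delta\sqrt m)$ and $p_t|g_t|\le\sqrt m$. So the bracket is nonpositive if $p_{t-1}\ge(2/\delta+1/b')/\sqrt m$.

Otherwise, $\tilde p=p=V^{-1/2}+O(1/m)$ at both times $t-1$ and $t$. Put $w=|g_t|/m$ and $\chi^2=\beta_2V_{t-1}/V_t$, so that $V_t^{-1/2}=\sqrt{1-\chi^2}/(w\sqrt m)$. The bracket is then at most $\sqrt m\,(\Gamma_{b'}(w,\chi)+o(1))$. Since $w\ge\delta/2$, (A.9) yields
$$x_{t_1}-x_{t_0}+\eta\gamma bP\le2\eta_2+\frac{1+o(1)}{SA_a(b')^a}\sum_{\text{giant}}|\xi_t|^a. \tag{A.13}$$

Such a stretch cannot last $m^3$ steps. If it did, (A.6) and (A.11) would give $P\ge cm^3$. The left side of (A.13) would then diverge, while (A.10) bounds the right side.

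Suppose exit occurs at $x_+$ by time $n_0$. The other endpoint is symmetric. Fix $x'>x_*$ and a finite partition of $[x',x_+)$ into intervals $I$ such that
$$\sum_I(\inf_If')^a|I|>(1-\eta)F.$$
After its last visit to the left of $x'$, the iterate exits in fewer than $m^3$ steps. During that time it crosses each $I$, up to an error $o(1)$, and these crossings occupy disjoint stretches.

Apply (A.13) to each crossing, with $b=\inf_If'$. If $\eta_2$ is small enough for this partition, summing gives
$$\sum_{\text{giant}}|\xi_t|^a\ge(1-3\eta)^a(1-\eta)A_aFS>z.$$
This contradicts (A.10). Hence $\tau>n_0$ with probability tending to one.

**Upper bound on $\tau$.** Assume that $F$ is attained on the right. Start from a cool window within $\eta'$ of $x_*$, and partition $[x_*-\eta',x_+]$ into short intervals. For an interval $I$, let $b>0$ bound $|f'|$ on a neighborhood of $I$. Let $(w,\chi)$ attain the maximum in (A.9).

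Cross $I$ using cycles of $\lfloor2m\log(1/\chi)\rfloor$ steps. In each cycle, require the first noise value to satisfy $-\xi\in[wm,(1+\eta)wm]$. Require the other noise values to have partial sums at most $m^{3/4}$ in absolute value, and squares summing to at most $m^{3/2}$. By the tail assumption and the inequalities of Kolmogorov and Markov, a cycle meets these requirements with probability $\exp(-(1+o(1))(wm)^a)$.

Let $R^2$ be the value of $V/m$ just after an outlier. Successive values satisfy
$$R_{\rm new}^2=\chi^2R^2+(1+O(\eta))w^2+o(1).$$
After a bounded number of cycles, $R=(1+O(\eta))w/\sqrt{1-\chi^2}$.

At $j$ steps into a cycle, $p=(1+o(1))e^{j/(2m)}/(R\sqrt m)$. The displacement of $y$ over the cycle has three parts.

- The outlier contributes at least $\gamma\sqrt m\,(w/R-o(1))$.
- The true gradient removes at most $\gamma\sqrt m\,(2b(1/\chi-1)/R+o(1))$.
- The other noise contributes $O(\gamma m^{1/4})$. This follows by summation by parts, since $\bar p$ has size and total variation $O(m^{-1/2})$ on the cycle.

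The initial cycles move the iterate by $o(1)$. Every later cycle advances it by at least $(1-C\eta)\gamma\sqrt m\,\Gamma_b(w,\chi)$, measured by $y$. By (A.9), crossing $I$ therefore has conditional probability at least
$$\exp\big(-(1+C\eta)A_ab^a|I|S\big),$$
and it takes $O(m^{3/2})$ steps.

Multiply these bounds over the intervals and apply Lemma A.7. Refining the partition and letting $\eta,\eta'\to0$ gives the matching upper bound $A_aF$. ∎
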